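# The Optimal Trade-off Between Spikes, Latency and Depth in ANN-to-SNN Conversion

Claude

*Autonomous unpublished manuscript*

## Abstract

A Spiking Neural Network (SNN) converted from an Artificial Neural Network (ANN) saves energy only if each neuron fires a few times. We determine how fast such an SNN can be. Consider wide random networks of depth $L$, and allow at most $k$ spikes per neuron. Up to constant factors, the least number of time-steps that reaches relative error $\varepsilon$ is

$$L^{1+1/(2k)}\,\varepsilon^{-1/k}\quad\text{for plain ReLU networks},\qquad \min\{L\varepsilon^{-1/k},\ \varepsilon^{-3/k}\}\quad\text{for depth-scaled residual networks}.$$

The lower bounds hold for every causal neuron model with a fixed finite spike alphabet. They allow arbitrary codes, calibration and overlap between layers. The upper bounds are attained by a training-free, phased form of differential coding. Thus one spike per neuron forces a latency of order $L^{3/2}/\varepsilon$ in a plain network, whereas $O(\varepsilon^{-3})$ steps suffice in a residual network of any depth.

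## 1. Introduction

SNNs replace the dense multiplications of an ANN by additions triggered by spikes. Their cost has two parts: the number of spikes, which governs energy, and the number $T$ of time-steps, which governs latency. Conversion methods obtain an SNN by keeping the weights of an ANN and replacing its units by spiking neurons (Cao et al., 2015; Rueckauer et al., 2017).

Each classical code does badly on one of the two costs. Rate coding runs all layers at once, but fires more as the required precision increases. Time-to-first-spike (TTFS) coding fires once, but makes each layer wait for the preceding one.

Huang et al. (2025) introduced differential coding to reduce both costs. Their spikes are time-weighted corrections to an encoded value. Spiking neurons are placed only in front of linear layers, and the remaining signals stay graded. In their energy estimate, an SNN with $S$ spikes per neuron uses $0.9S/4.6$ times the energy of the ANN. It therefore saves energy only when $S$ is below about $5.1$, a budget that their converted ViT-Small already exceeds at $T=8$. This raises the question behind the design of such codes: **with a bounded number of spikes per neuron, what is the least latency that any conversion can achieve?**

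In this article, we answer this question for wide random networks. These are the networks that underlie the Gaussian assumption used by Huang et al. to choose thresholds. Our contributions are:

- We prove a lower bound on the conversion error that holds for all neuron models and codes, even when the spike budget is imposed only on average (Theorem 4.5).
- We construct phased differential coding, which matches the bound without logarithmic loss (Theorems 4.7, 4.8 and 5.1).
- We show that graded skip connections remove the dependence on depth, and that the optimal accuracy exponent then becomes $3/k$. A depth-free upper bound also holds at finite width for arbitrary weights of bounded total gain (Theorem 4.9).
- We show that the error exponent is a step function of the energy budget (Corollary 5.2).

## 2. Related Works

### 2.1. Rate-based and Differential Conversions

Bu et al. (2022) separated the error of rate-based conversion into clipping, quantization and unevenness errors. The last arises when a neuron has to act before its input is complete. Differential coding (Huang et al., 2025) and temporal predictive coding (Liu et al., 2026) use later spikes to repair earlier ones. Gu et al. (2026) obtain an exponentially small encoding error for a single neuron that may fire at every step. These works analyze particular neurons and do not bound what other neurons could achieve.

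### 2.2. Few-Spike Conversions

TTFS conversions (Rueckauer & Liu, 2018; Stanojevic et al., 2023) and few-spike neurons (Stöckl & Maass, 2021) give each layer its own time window. Park et al. (2020) overlap consecutive windows. Yan et al. (2026) search over firing delays, and bound the local count error of a delayed integrate-and-fire neuron. Dold & Petersen (2026) transfer approximation bounds between single-spike and multi-spike networks by changing the number of neurons. We know of no earlier lower bound that links spike count, latency, depth and accuracy for arbitrary neurons.

### 2.3. Signal Propagation and Layer-Parallel Evaluation

We use the Gaussian description of wide networks (Poole et al., 2016; Matthews et al., 2018). Blumenfeld et al. (2019) applied it to quantized activations, which correspond to a single time-step. Error recursions indexed by hop and time appear in the relay scheme of Domanovitz et al. (2023). Formally similar time–energy bounds are known for radio broadcast (Klonowski & Pająk, 2017), where the obstacle is interference.

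Evaluating a group of layers by parallel fixed-point iteration is also an existing idea (Günther et al., 2020; Song et al., 2021). Our construction combines it with timing codes and the correction principle of Huang et al., so that each iteration costs one spike.

## 3. Preliminaries

### 3.1. Source Network

Let $\xi$ denote a standard normal variable. The activation $\varphi$ is $K$-Lipschitz and normalized by $\mathbb E\varphi(\xi)^2=1$. We assume that $\varphi'\ge\alpha$ almost everywhere on an interval $J$ of positive length, where $0<\alpha\le1\le K$. After normalization, this covers ReLU, leaky ReLU, GELU, SiLU, tanh and the identity.

The ANN has width $n$, input $z^1\sim\mathcal N(0,\mathrm{Id}_n)$, and layers

$$z^{l+1}=\sqrt{1-\beta}\,z^l+\sqrt\beta\,W^l\varphi(z^l),\qquad l=1,\dots,L. \tag{1}$$

The weights are independent $\mathcal N(0,1/n)$ variables, and $1/L\le\beta\le1$. We call $\lambda=\beta L$ the *effective depth*. The network is *plain* if $\beta=1$. It is a *depth-scaled residual network* if $\lambda$ is fixed as $L$ grows.

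### 3.2. General Spiking Neuron

**Definition 3.1.** A *conversion* keeps the weights, and propagates currents by

$$I^{l+1}[t]=\sqrt{1-\beta}\,I^l[t]+\sqrt\beta\,W^lx^l[t],\qquad t=0,\dots,T. \tag{2}$$

Each neuron has an independent private seed $\omega$. At step $t\ge1$ it chooses a symbol and an output,

$$s[t]=S^l_t(\omega,I[0],\dots,I[t])\in\{0,\dots,q-1\},\qquad x[t]=X^l_t(\omega,I[0],s[1],\dots,s[t]). \tag{3}$$

A nonzero symbol is a *spike*. The input is $I^1[1]=z^1$, with $I^1[t]=0$ for $t\ge2$.

Step $0$ is a free calibration step. There each neuron receives a real vector $I[0]$ of any fixed dimension, and returns a real vector $x[0]=X^l_0(\omega,I[0])$. In the first layer, these vectors are i.i.d. centered Gaussian, possibly zero, and independent of $z^1$. All the maps are arbitrary measurable maps with square-integrable outputs.

This definition allows unlimited memory, adaptive thresholds, synaptic kernels, and heterogeneous neurons within a layer. A signal may cross all layers within one step. Step $0$ allows each neuron's thresholds and biases to be fitted on calibration inputs. A graded unit followed by a differential multi-threshold neuron (Huang et al., 2025) is a special case, with $q-1$ thresholds.

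### 3.3. Wide-Network Model and Conversion Error

**Assumption 3.2 (infinite width).** The variables $V^l=(Z^l,I^l[0],\dots,I^l[T])$ of one coordinate form a centered Gaussian vector, where $Z^l$ is the ANN pre-activation. Their covariance satisfies

$$\Sigma^{l+1}=(1-\beta)\Sigma^l+\beta\,\mathbb E\,Y^l(Y^l)^{\top},\qquad Y^l=(\varphi(Z^l),x^l[0],\dots,x^l[T]). \tag{4}$$

In particular, $Z^l$ is standard normal. We call each entry of $Y^l$ the *branch input* of the corresponding entry of $V^l$. The next lemma, proved in Appendix B, justifies the assumption. All later results except Theorem 4.9 are stated in this model.

**Lemma 3.3.** Suppose that each neuron satisfies $|x|\le C(1+|I|)$, and that its output is continuous in $I$ at almost every point of the law in Assumption 3.2. Then, as $n\to\infty$, the empirical second-moment matrix of layer $l$ in (1)–(2) converges in probability to $\Sigma^l$.

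The least mean squared error with which layer $l$ can be read at time $t$ is

$$D_l(t)=\operatorname{Var}(Z^l\mid I^l[0],\dots,I^l[t]).$$

It is attained by a linear read-out. To normalize it, put $\varphi_D(y)=\mathbb E\varphi(y+\sqrt D\xi)$, and let $a_j$ be the coefficients of $\varphi$ in the orthonormal Hermite basis. For $M\sim\mathcal N(0,1-D)$ independent of $\xi$, define

$$\Psi(D)=\mathbb E\big(\varphi(M+\sqrt D\xi)-\varphi_D(M)\big)^2=\sum_{j\ge1}a_j^2\big(1-(1-D)^j\big),$$

$$G(D)=(1-\beta)D+\beta\Psi(D).$$

Both functions are concave and increasing on $[0,1]$, and vanish at $0$. Moreover,

$$\nu D\le\Psi(D)\le\chi D,\qquad \nu=\operatorname{Var}\varphi(\xi),\quad\chi=\mathbb E\varphi'(\xi)^2. \tag{5}$$

Set $v_1=1$ and $v_{l+1}=G(v_l)$. This sequence is positive and nonincreasing. It is the input-dependent variance of layer $l$: two independent inputs give pre-activations at mean squared distance $2v_l$. The *relative conversion error* $\varepsilon$ is defined by

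$$\varepsilon^2=D_{L+1}(T)/v_{L+1}.$$

## 4. Method

In this section, we first derive the lower bound and then construct a code that attains it. The overall algorithm is given in Appendix A. Both bounds are expressed through

$$H=\min\{L,\ \lambda^{1/3}T^{2/3}\},\qquad f=\Big(\frac HT\Big)^2=\min\Big\{\Big(\frac LT\Big)^2,\Big(\frac\lambda T\Big)^{2/3}\Big\}. \tag{6}$$

Note that $\lambda/H\ge f$, with equality when $H<L$.

To interpret these quantities, divide the layers into $H$ groups that fire in turn. The timing of a spike then has squared resolution about $(H/T)^2$. Layers in the same group miss each other's simultaneous spikes, at a cost of about $\lambda/H$. Equation (6) balances the two costs, unless every group is already a single layer. We will show that each spike multiplies the optimal squared error by a factor of order $f$.

### 4.1. Lower Bound for Arbitrary Neurons

The difficulty is that a neuron may choose its firing times adaptively, anywhere in $\{1,\dots,T\}$. We therefore look for time windows in which it often has few choices. Fix $a\in(0,1]$.

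**Definition 4.1.** A window $(u,t]$ is *$N$-simple* for layer $l$ if there is a set of at most $N$ words such that, with probability at least $a$, $Z^l\in J$ and $(s[u+1],\dots,s[t])$ belongs to the set. When $u\ge t$, this word is empty.

Some of the information that arrives during a simple window is not passed on in time.

**Lemma 4.2.** There are $\delta,\kappa\in(0,1]$, depending only on $a,\alpha,K$, with the following property. Put

$$d_l(t)=\min\{1,\ D_l(t)/(\delta v_l)\}.$$

Then $d_l(0)=1$ and $d_{l+1}(t)\ge d_l(t)$. If $(u,t']$ is $N$-simple for layer $l$, then for all $t\le t'$,

$$d_{l+1}(t)\ge(1-\rho)\,d_l(t)+\rho\,d_l(\min\{u,t\}),\qquad\rho=\beta\kappa/N^2. \tag{7}$$

The next lemma divides the spikes into two kinds. A spike concentrated in a short interval has few possible times. A spike that is spread out may fall on either side of some cut.

**Lemma 4.3.** Suppose that, with probability at least $4^ka$, $Z^l\in J$ and the neuron fires at most $k$ spikes. For every integer $B\ge1$ there are

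- an integer $w\in\{0,\dots,k\}$,
- nonnegative integers $k_0,\dots,k_w$ with sum $k-w$, and
- cuts $u_1,\dots,u_w\in\{\min(iB,T):i\ge1\}$, not necessarily increasing,

such that $(u_j,u_{j+1}]$ is $(qB)^{k_j}$-simple for each $0\le j\le w$. Here $u_0=0$ and $u_{w+1}=T$.

We call $(k_0,\dots,k_w)$ the *type* of the layer. There are $2^k$ types. Windows from different layers can be joined by reading (7) as a percolation process.

**Lemma 4.4.** For each layer $l$ in some set, fix an $N_l$-simple window $(u_l,t_l]$. Declare these layers open independently, with probabilities $\beta\kappa/N_l^2$. Then $d_{L+1}(T)$ is at least the probability that there are open layers $l_0<\dots<l_w$, for some $w\ge0$, with

$$u_{l_0}=0,\qquad u_{l_j}=t_{l_{j-1}}\ \ (1\le j\le w),\qquad t_{l_w}=T.$$

A pigeonhole argument supplies order $H$ disjoint chains of this kind, and gives the lower bound.

**Theorem 4.5.** Let $k\ge0$ be an integer and let $\eta>0$. Suppose that a conversion satisfies

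$$\frac1L\sum_{l=1}^L\Pr\big(Z^l\in J\text{ and the neuron fires at most }k\text{ spikes}\big)\ge\eta. \tag{8}$$

Then

$$\varepsilon^2\ge c\,\min\{1,\lambda f^k\},$$

where $c>0$ depends only on $k,q,\eta,\alpha,K$.

The lemmas and the theorem are proved in Appendices C–F. A cap of $k$ spikes gives (8) with $\eta=\Pr(\xi\in J)$. By Markov's inequality, an average of $S$ spikes per neuron gives (8) with $\eta=\Pr(\xi\in J)-S/(k+1)$, whenever this is positive.

### 4.2. Phased Differential Coding

Differential coding weights a spike at step $t$ by $1/t$. We shift this harmonic weight so that it reaches zero, and restart it at a finer scale for each new spike.

**Definition 4.6.** In *phased differential coding*, consecutive groups of layers take turns to fire. The turn of a group is a *phase*, and consists of $k$ rounds of $B$ steps. Each neuron accumulates its input currents in a potential $P$, and its outputs in an encoded activation $r$.

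In the first step of a round, the neuron stores the correction

$$e=\psi(P)-r,$$

where $\psi$ is a graded unit. In the remaining steps $i=1,\dots,B-1$, it compares $|e|$ with the threshold $\theta(B/i-1)$, where $\theta>0$ is the scale of the round. At the first step where $|e|$ is at least the threshold, it fires with output $\operatorname{sign}(e)\,\theta(B/i-1)$. It is silent otherwise.

The code uses $q=3$ and at most $k$ spikes per neuron. All spikes of a layer at one step have the same magnitude, so the synapses need only additions. Define

$$\Gamma=\frac{\max\{1,\,1-\beta+\beta\chi\}^L}{v_{L+1}}\ \le\ \Big(\frac{e^{\max\{\chi-1,\,0\}}}{\nu}\Big)^{\lambda}. \tag{9}$$

The inequality follows from (5) and $1-\beta+\beta\nu\ge\nu^\beta$.

**Theorem 4.7.** For $k\ge1$, phased differential coding achieves

$$\varepsilon^2\le C\,\Gamma\min\{1,\lambda f^k\}$$

within $T$ steps, where $C$ depends only on $k$ and $K$.

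The proof is in Appendix G. By (9), $\Gamma$ is bounded for every admissible activation when $\lambda$ is bounded. It is also bounded at all depths for the identity, and for leaky ReLUs whose slopes differ by $O(\lambda^{-1/2})$.

For plain ReLU networks, $\Gamma$ has order $L^2$. Biases and longer windows for the early layers remove this factor.

**Theorem 4.8.** Let $\beta=1$, $\varphi(z)=\sqrt2\max\{z,0\}$ and $k\ge1$. With biases and layer-dependent round lengths, phased differential coding achieves

$$\varepsilon^2\le C\min\{1,\ L(L/T)^{2k}\},$$

where $C$ depends only on $k$.

The proof is in Appendix H. Depth-free latency does not require random weights or infinite width.

**Theorem 4.9.** Consider any network $z^{l+1}=z^l+W^l\varphi(z^l)$, where $\varphi$ is $1$-Lipschitz and $|\varphi|\le1$. Let $\Lambda=\sum_l\|W^l\|_{\infty\to\infty}$. For positive integers $k$, $B$ and $m\ge\Lambda$, phased differential coding uses at most $kmB$ steps and satisfies, on every input,

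$$\|P^{L+1}-z^{L+1}\|_\infty\le\Lambda e^\Lambda\,(\Lambda/m+8/B)^k.$$

The proof is in Appendix I.

## 5. Results

In this section, we combine the bounds to obtain the optimal latency, and then express them in terms of energy. We write $\asymp$ for equality up to constant factors that do not depend on $L$, $T$ or $\varepsilon$.

### 5.1. Optimal Latency and Comparison with Existing Conversions

**Theorem 5.1.** Fix $k\ge1$, $q\ge3$ and $\varphi$. Consider plain ReLU networks, or any family of networks (1) with bounded $\Gamma$. Among conversions with at most $k$ spikes per neuron,

$$\inf\varepsilon^2\asymp\min\{1,\lambda f^k\}.$$

For every target $\varepsilon$ below a constant, the least latency is

$$T^*\asymp\min\Big\{L\Big(\frac{\lambda}{\varepsilon^2}\Big)^{1/(2k)},\ \ \lambda\Big(\frac{\lambda}{\varepsilon^2}\Big)^{3/(2k)}\Big\}.$$

*Proof.* The first statement combines Theorems 4.5, 4.7 and 4.8. Put $A=(\lambda/\varepsilon^2)^{1/(2k)}$. By (6), $\lambda f^k\le\varepsilon^2$ holds exactly when $T\ge\min\{LA,\lambda A^3\}$. Changing $\varepsilon$ by a constant factor changes this threshold by at most a constant factor. ∎

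**Table 1.** Order of the optimal latency.

| Spikes per neuron | Plain ReLU network | Depth-scaled residual network |
|---|---|---|
| $1$ | $L^{3/2}\varepsilon^{-1}$ | $\min\{L\varepsilon^{-1},\ \varepsilon^{-3}\}$ |
| $2$ | $L^{5/4}\varepsilon^{-1/2}$ | $\min\{L\varepsilon^{-1/2},\ \varepsilon^{-3/2}\}$ |
| $3$ | $L^{7/6}\varepsilon^{-1/3}$ | $\min\{L\varepsilon^{-1/3},\ \varepsilon^{-1}\}$ |
| $k$ | $L^{1+1/(2k)}\varepsilon^{-1/k}$ | $\min\{L\varepsilon^{-1/k},\ \varepsilon^{-3/k}\}$ |

In plain networks, the growth of TTFS latency with depth is a consequence of the spike budget itself. The code of Theorem 4.8 runs one layer at a time. Under the same budget, no overlap of windows, predictive dynamics or fixed number of extra thresholds improves on it by more than a constant factor.

In residual networks, the answer changes at depth $L\asymp\varepsilon^{-2/k}$. Beyond that depth, the optimal latency stops growing. Every conversion that gives each layer its own window needs at least $L$ steps, so it is slower by an unbounded factor as $L$ grows.

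### 5.2. Energy Analysis

Let $S$ bound the expected number of spikes per neuron, averaged over the layers. The energy estimate of Huang et al. (2025) is proportional to this average.

**Corollary 5.2.** Fix $\lambda$, $S$ and $q\ge3$, and let $T$ exceed a constant that does not depend on $L$.

1. For leaky ReLU and tanh, the optimal squared error is $\asymp f^{\lfloor S\rfloor}$.
2. For ReLU, if $2S$ is not an integer, it is $\asymp f^{\lfloor2S\rfloor}$.

The proof is in Appendix J. Extra energy improves the exponent only when it pays for one more spike in almost every active neuron. With fewer than half a spike per neuron, a ReLU network has an error floor that no latency removes.

## 6. Conclusion

This article determines the optimal trade-off between spike count, latency, depth and accuracy for converting wide random networks. The lower bound covers all neuron models, and a phased form of differential coding attains it. Few-spike conversion requires superlinear latency in the depth for plain networks, and bounded latency for depth-scaled residual networks.

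The results have limitations. The lower bound concerns conversions that keep the wiring and weights of an infinitely wide random network. It does not cover directly trained SNNs, and particular trained networks may be easier. The depth-free bounds assume that the skip path delivers currents within one step. We count spikes but not neuron updates. Finally, the constants depend on $k$ and $q$ and are not optimized, so they give no numerical prediction at very small $T$. We report no experiments.

---

## A. Overall Algorithm

**Algorithm 1: Phased differential coding.**

1. Set $h=\lceil L/H\rceil$ and $B=\lfloor T/(2kH)\rfloor$. If $B=0$, output zero. Otherwise set $b=\beta(h-1)$ and $f_0=b+B^{-2}$.
2. Split the layers into consecutive groups of $h$ layers. The last group may be shorter.
3. For each group in turn, with first layer $l_0$:
   - In the first step of the phase, multiply the potentials of all layers $l\ge l_0$ by the number $\gamma$ that minimizes $\mathbb E(Z^{l_0}-\gamma P^{l_0})^2$. Call this minimum $\hat D_{l_0}$.
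   - Within the group, set $\hat D_{l+1}=G(\hat D_l)$ and use the graded unit $\psi_l=\varphi_{\hat D_l}$.
   - Run rounds $j=1,\dots,k$, with scales $\theta_j\in[f_0^{(j-1)/2},\,2f_0^{(j-1)/2}]$.
4. Output $P^{L+1}$.

All parameters are computed beforehand from (4), without using the weights or any data. The law of a correction in round $j$ does not depend on $\theta_j$. We can therefore choose $\theta_j$ outside a countable set so that no threshold is an atom of $|e|$. Lemma 3.3 then applies. The same choice works in Appendix H.

## B. Proof of Lemma 3.3

We show by induction that the rows $V_i$ of layer $l$ can be coupled with i.i.d. rows $\tilde V_i\sim\mathcal N(0,\Sigma^l)$ so that $\frac1n\sum_i|V_i-\tilde V_i|^2\to0$ in probability. Both families are independent of the seeds and weights of layers $l,l+1,\dots$. This holds for $l=1$, and it implies the lemma.

Let $Y_i$ and $\tilde Y_i$ be the branch inputs computed from $V_i$ and $\tilde V_i$ with the same seed. Fix $\zeta>0$, and split the sum $\frac1n\sum_i|Y_i-\tilde Y_i|^2$ into two parts.

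- Rows with $|V_i-\tilde V_i|>\zeta$ form a vanishing fraction. Each has $|Y_i-\tilde Y_i|^2\le C(1+|\tilde V_i|^2+|V_i-\tilde V_i|^2)$, so their contribution vanishes by uniform integrability.
- In the limit, the other rows contribute at most the expected squared oscillation of the branch map on a $\zeta$-ball around $\tilde V_i$. This tends to zero with $\zeta$, by almost-everywhere continuity and dominated convergence.

Hence $A_n=\frac1n\sum_iY_iY_i^\top$ converges in probability to $A=\mathbb E\,Y^l(Y^l)^\top$.

Conditionally on everything constructed so far, multiplication by $W^l$ produces rows distributed as $A_n^{1/2}g_i$, with fresh standard Gaussian vectors $g_i$. Take $\sqrt{1-\beta}\,\tilde V_i+\sqrt\beta A^{1/2}g_i$ as the coupled rows of the next layer. Continuity of the matrix square root completes the induction. ∎

## C. Proof of Lemma 4.2

Fix $l$ and $t$, and omit the superscript $l$. Write

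$$\mathcal F_t=\sigma(\omega,I[0],\dots,I[t]),\qquad M_t=\mathbb E[Z\mid\mathcal F_t],\qquad D=D_l(t),\qquad\psi=\varphi_D,$$

$$R=\mathbb E[\varphi(Z)\mid\omega,I[0],s[1],\dots,s[t]].$$

**Step 1: One layer.** For any read-out coefficients $c_0,\dots,c_t$, Equation (4) gives

$$\mathbb E\Big(Z^{l+1}-\sum_ic_i\cdot I^{l+1}[i]\Big)^2=(1-\beta)\,\mathbb E\Big(Z-\sum_ic_i\cdot I[i]\Big)^2+\beta\,\mathbb E\Big(\varphi(Z)-\sum_ic_i\cdot x[i]\Big)^2.$$

The first expectation on the right is at least $D$. By (3), the second is at least $\mathbb E(\varphi(Z)-R)^2$.

The variable $Z-M_t$ is $\mathcal N(0,D)$ and independent of $\mathcal F_t$, so $\mathbb E[\varphi(Z)\mid\mathcal F_t]=\psi(M_t)$. Since $R$ is $\mathcal F_t$-measurable, orthogonality gives

$$D_{l+1}(t)\ge G(D)+\beta\,\mathbb E(\psi(M_t)-R)^2. \tag{10}$$

**Step 2: A simple window.** Set

$$\zeta=a/8,\qquad\delta=\zeta^2\min\{a/4,\ \alpha/(4K)\},\qquad\kappa=\alpha^2a^3/256.$$

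Suppose that $D\le\delta$, $u<t\le t'$ and $\Delta=D_l(u)-D>0$. Taking prefixes of words shows that $(u,t]$ is also $N$-simple. Let $\Omega$ be the corresponding event in Definition 4.1.

Let $J'$ be the interval of points $y$ with $[y-\zeta,y+\zeta]\subseteq J$. By Chebyshev's inequality, almost everywhere on $J'$,

$$\psi'\ge\alpha-2KD/\zeta^2\ge\alpha/2.$$

If $Z\in J$ and $M_t\notin J'$, then either $|Z-M_t|>\zeta$, or $Z$ lies in $J$ within $2\zeta$ of an endpoint. This has probability at most $D/\zeta^2+4\zeta/\sqrt{2\pi}\le a/2$. Therefore

$$\Pr(\Omega,\ M_t\in J')\ge a/2.$$

Now condition on $\mathcal F_u$. The variable $M_t$ is Gaussian with variance $\Delta$, and $R$ takes at most $N$ values on $\Omega$. For each such value $r$ and any $\epsilon>0$, the set $\{y\in J':|\psi(y)-r|\le\epsilon\}$ has length at most $4\epsilon/\alpha$. Hence

$$\Pr\big(\Omega,\ M_t\in J',\ |\psi(M_t)-R|\le\epsilon\big)\le\frac{4N\epsilon}{\alpha\sqrt{2\pi\Delta}}.$$

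For $\epsilon=\alpha a\sqrt\Delta/(8N)$, this is at most $a/4$. Thus $|\psi(M_t)-R|>\epsilon$ with probability at least $a/4$, and

$$\mathbb E(\psi(M_t)-R)^2\ge\kappa\Delta/N^2. \tag{11}$$

This also holds when $\Delta=0$.

**Step 3: Normalization.** Monotonicity and concavity of $G$, with $G(0)=0$, give

$$G(D)\ge G(\delta d_l(t)v_l)\ge\delta d_l(t)v_{l+1}.$$

By (10), $d_{l+1}(t)\ge d_l(t)$. Since $D_1(0)=1$, it follows that $d_l(0)=1$ for every $l$. This also proves (7) when $t\le u$ or $d_l(t)=1$.

In the remaining case, $D=\delta v_ld_l(t)\le\delta$ and $d_l(u)\ge d_l(t)$. Since $v_l\ge v_{l+1}$,

$$\Delta\ge\delta v_{l+1}\big(d_l(u)-d_l(t)\big).$$

Equations (10) and (11) show that $D_{l+1}(t)/(\delta v_{l+1})$ is at least the right side of (7). That side is at most $1$, so (7) follows. ∎

## D. Proof of Lemma 4.3

Let $\tau_i$ be the time of the $i$-th spike, or $\infty$ if there is none. Its *bin* is $b_i=\lceil\tau_i/B\rceil$. Let $\Omega_0$ be the event in the hypothesis.

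For $i=1,\dots,k$, let $m_i$ be the smallest value, possibly $\infty$, with $\Pr(b_i\le m_i\mid\Omega_{i-1})\ge1/2$. Then $\Pr(b_i\ge m_i\mid\Omega_{i-1})\ge1/2$ as well. There are two cases.

- If $\Pr(b_i=m_i\mid\Omega_{i-1})\ge1/4$, call $i$ *narrow*, and set $\Omega_i=\Omega_{i-1}\cap\{b_i=m_i\}$.
- Otherwise call $i$ *wide*. Then $\Pr(b_i>m_i\mid\Omega_{i-1})\ge1/4$, so $m_i$ is finite. Set $\Omega_i=\Omega_{i-1}\cap\{b_i\le m_i\}$ and $\Omega_i'=\Omega_{i-1}\cap\{b_i>m_i\}$.

Each of these events is contained in $\Omega_0$ and has probability at least $a$.

Let $i_1<\dots<i_w$ be the wide indices. Put $i_0=0$, $i_{w+1}=k+1$ and $\Omega'_{k+1}=\Omega_k$. Define

$$u_j=\min(m_{i_j}B,T)\quad(1\le j\le w),\qquad k_j=i_{j+1}-i_j-1\quad(0\le j\le w).$$

Fix $j$, and consider the event $\Omega'_{i_{j+1}}$. On it, the first $i_j$ spikes occur by time $u_j$, and spike number $i_{j+1}$ does not occur by time $u_{j+1}$. Only the $k_j$ narrow spikes between these indices can lie in $(u_j,u_{j+1}]$.

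Each of those spikes has a prescribed bin. It is either absent from the window, or has one of at most $B(q-1)$ combinations of time and symbol. The window therefore carries at most $(qB)^{k_j}$ words on this event. ∎

## E. Proof of Lemma 4.4

Set $F_1=0$. If layer $l$ is open and $u_l\le F_l$, set $F_{l+1}=\max\{F_l,t_l\}$. Otherwise set $F_{l+1}=F_l$.

Let $p_l(t)=\Pr(F_l\ge t)$ and $\rho_l=\beta\kappa/N_l^2$. If layer $l$ has a window and $t\le t_l$, independence gives

$$p_{l+1}(t)=(1-\rho_l)\,p_l(t)+\rho_l\,p_l(\min\{u_l,t\}).$$

In all other cases $p_{l+1}(t)=p_l(t)$. We have $p_1\le d_1$, so Lemma 4.2 gives $p_l\le d_l$ by induction.

If a chain as in the statement exists, induction along it gives $F_{l_j+1}\ge t_{l_j}$. Hence $F_{L+1}\ge T$. ∎

## F. Proof of Theorem 4.5

The constants $c,C$ depend only on $k,q,\eta,\alpha,K$, and may change between occurrences.

We may assume $T\ge\lambda$. Otherwise, append silent steps with zero output until $T=\lceil\lambda\rceil$. This leaves the error unchanged and gives $f\ge1/2$, so the bound for the longer horizon yields $\varepsilon^2\ge c$. Thus we have $\lambda\le H\le T$.

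Call a layer *good* if its probability in (8) is at least $\eta/2$. At least $\eta L/2$ layers are good. Set

$$a=4^{-k}\eta/2,\qquad c_0=2^{-k-1}\eta,\qquad m=\lfloor c_0H/(2k+1)\rfloor.$$

Since $\varepsilon^2\ge\delta\,d_{L+1}(T)$, it suffices to bound $d_{L+1}(T)$.

**Step 1: The case $m=0$.** Here $H\le C$, so $f\le CT^{-2}$. The window $(0,T]$ is $(qT)^k$-simple for every good layer. Lemma 4.4 gives

$$d_{L+1}(T)\ge1-\big(1-\beta\kappa(qT)^{-2k}\big)^{\eta L/2}\ge c\min\{1,\lambda f^k\}.$$

From now on $m\ge1$, so $cH\le m\le T$. Put $B=\lceil T/m\rceil$. Then $B^{-2}\ge cf$.

**Step 2: Disjoint chains.** Apply Lemma 4.3 to each good layer. Some type $(k_0,\dots,k_w)$ is shared by a set $\mathcal L$ of at least $c_0L$ layers. Write $u_j(l)$ for the cuts of layer $l$. Each cut has at most $m$ possible values.

A *chain* is a sequence $l_0<\dots<l_w$ in $\mathcal L$ such that

$$u_j(l_{j-1})=u_j(l_j),\qquad j=1,\dots,w.$$

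We claim that every $\mathcal R_0\subseteq\mathcal L$ with $|\mathcal R_0|>wm$ contains a chain. For $j=1,\dots,w$, divide $\mathcal R_{j-1}$ into classes according to the value of $u_j$. Remove the smallest layer of each class, and call the remainder $\mathcal R_j$. Each stage removes at most $m$ layers, so we can choose $l_w\in\mathcal R_w$. Given $l_j\in\mathcal R_j$, let $l_{j-1}\in\mathcal R_{j-1}$ be the smallest layer in its class at stage $j$. This produces a chain.

Removing chains one at a time now shows that any $(2k+1)m$ layers of $\mathcal L$ contain $m$ disjoint chains. Indeed, after fewer than $m$ removals, more than $km$ layers remain.

**Step 3: Percolation.** Independently for each $l\in\mathcal L$, draw three independent objects:

- a color $j(l)$, uniform on $\{0,\dots,w\}$;
- a mark, present with probability $H/L$;
- a number $U_l$, uniform on $[0,1]$.

Assign to layer $l$ its window with index $j(l)$. Declare the layer open if it is marked and

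$$U_l\le(\lambda/H)\,\kappa\,(qB)^{-2k_{j(l)}}.$$

The right side is at most $1$. Given the colors, the layers are open independently, with exactly the probabilities of Lemma 4.4.

Call a chain *successful* if each $l_j$ has color $j$ and is open. Applying Lemma 4.4 to each coloring and averaging gives

$$d_{L+1}(T)\ge\Pr(\text{some chain is successful}).$$

The number of marked layers is binomial, with mean at least $(2k+1)m$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas & Buhrman, 1980). So, with probability at least $1/2$, the marked set contains $m$ disjoint chains.

Condition on such a marked set, and fix these chains. They succeed independently. Since $\lambda/H\ge f$ and $B^{-2}\ge cf$, each does so with probability

$$\Big(\frac{\kappa\lambda}{(w+1)H}\Big)^{w+1}(qB)^{-2(k-w)}\ \ge\ c\,\frac\lambda H\,f^w f^{k-w}.$$

Using $m\ge cH$, we conclude that

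$$d_{L+1}(T)\ge\tfrac12\big(1-e^{-c\lambda f^k}\big)\ge c\min\{1,\lambda f^k\}.\qquad∎$$

## G. Proof of Theorem 4.7

Constants depend only on $k$, $K$ and the moment exponent $p\ge2$.

We always have $\varepsilon^2\le1/v_{L+1}\le\Gamma$. This settles the case $B=0$, where $f>1/(4k^2)$. Assume now that $B\ge1$. There are at most $2H$ groups, so Algorithm 1 uses at most $T$ steps.

If $H=L$, then $b=0$. Otherwise $b\le\lambda/H=f$. Also $B^{-2}\le16k^2f$. Hence $f_0\le Cf$ and $f_0\le2$.

**Step 1: One spike.** Let $Q(e)$ be the total output of a round. Put $y=\theta+|e|$ and $i^*=\theta B/y\in(0,B]$. The neuron fires at step $i=\lceil i^*\rceil$, where $i=B$ means silence. In either case $|Q(e)|=\theta(B/i-1)$, and so

$$|e-Q(e)|=y\Big(1-\frac{i^*}{i}\Big)\le\frac y{i^*}=\frac{(\theta+|e|)^2}{\theta B}. \tag{12}$$

Consequently, $\|e-Q(e)\|_p\le(\theta+\|e\|_{2p})^2/(\theta B)$.

**Step 2: One phase.** Consider a group $l_0\le l<l_1$. Let $P_j^l$ and $r_j^l$ be the potential and the encoded activation after $j$ rounds, with $r_0^l=0$. No layer $l\ge l_0$ has fired before the phase, and all of them have applied the same rescalings. Thus $P_j^l$ is a signal with branch input $r_j^l$. It starts from $P_j^{l_0}=M^{l_0}$, the rescaled potential of layer $l_0$.

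For the analysis, add to (4) a reference signal $M^l$. It starts from $M^{l_0}$ and has branch input $\psi_l(M^l)$. This does not change the law of the other signals.

We claim that, for $l_0\le l\le l_1$, the variable $Z^l-M^l$ is independent of $(M^l,P_0^l,\dots,P_k^l)$. Its variance is obtained by applying $G$ to $\hat D_{l_0}$ a total of $l-l_0$ times.

At $l_0$, this follows from the choice of $\gamma$. Suppose it holds at $l<l_1$. Then $\varphi(Z^l)-\psi_l(M^l)$ has second moment $\Psi(\hat D_l)$, and has zero conditional mean given $(M^l,P_0^l,\dots,P_k^l)$. It is therefore orthogonal to $\psi_l(M^l)$ and to every $r_j^l$. Equation (4) and joint Gaussianity give the claim at $l+1$.

Next, put $\mathcal E_j(p)=\max_{l_0\le l<l_1}\|\psi_l(M^l)-r_j^l\|_p$. We prove by induction on $j$ that, for every $p$,

$$\mathcal E_j(p)\le Cf_0^{j/2}. \tag{13}$$

For $j=0$, conditional Jensen gives $\mathcal E_0(p)\le\|\varphi(\xi)\|_p\le C$.

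For $j\ge1$, at most $h-1$ layers of the group precede $l$. Equation (4) gives

$$\mathbb E(M^l-P_{j-1}^l)^2\le b\,\mathcal E_{j-1}(2)^2\le Cf_0^j.$$

This difference is Gaussian and $\psi_l$ is $K$-Lipschitz, so

$$\|\psi_l(M^l)-\psi_l(P_{j-1}^l)\|_p\le Cf_0^{j/2}.$$

The correction $e=\psi_l(P^l_{j-1})-r^l_{j-1}$ therefore satisfies $\|e\|_{2p}\le Cf_0^{(j-1)/2}$. By (12) and $B^{-1}\le f_0^{1/2}$, we get $\|e-Q(e)\|_p\le Cf_0^{j/2}$. Finally,

$$\psi_l(M^l)-r_j^l=\big(\psi_l(M^l)-\psi_l(P_{j-1}^l)\big)+\big(e-Q(e)\big),$$

which proves (13).

**Step 3: All phases.** Let $\bar\chi=\max\{1,1-\beta+\beta\chi\}$. By (5), $G(D)\le\bar\chi D$. The independence claim, together with (4) and (13), gives

$$\begin{aligned}\mathbb E(Z^{l_1}-P_k^{l_1})^2&=\mathbb E(Z^{l_1}-M^{l_1})^2+\mathbb E(M^{l_1}-P_k^{l_1})^2\\&\le\bar\chi^{\,l_1-l_0}\hat D_{l_0}+C\beta(l_1-l_0)f_0^k.\end{aligned}$$

The rescaling at the start of the next phase cannot increase this error. Since $\hat D_1=0$, summing over the groups yields

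$$\max_l\hat D_l\le C\bar\chi^L\lambda f^k,\qquad\mathbb E(Z^{L+1}-P^{L+1})^2\le C\bar\chi^L\lambda f^k. \tag{14}$$

Dividing by $v_{L+1}$ proves the theorem. ∎

## H. Proof of Theorem 4.8

**Step 1: Size of the signal.** The estimate $v_l\asymp l^{-2}$ is known (Hayou et al., 2019). We include its short derivation.

For standard normal variables with correlation $c$, the normalized ReLU satisfies (Cho & Saul, 2009)

$$\mathbb E\,\varphi(\xi)\varphi(\xi')=\big(\sqrt{1-c^2}+c(\pi-\arccos c)\big)/\pi.$$

Hence $\Psi'(D)=1-\arccos(1-D)/\pi$. On $[0,1]$ we have $\sqrt{2D}\le\arccos(1-D)\le\frac\pi2\sqrt D$. Integrating gives

$$D-\tfrac13D^{3/2}\le\Psi(D)\le D-\tfrac14D^{3/2}.$$

It follows that $\frac18\le v_{l+1}^{-1/2}-v_l^{-1/2}\le\frac13$, so $v_l\asymp l^{-2}$.

**Step 2: Biases.** At step $0$, propagate a signal $\mu^l$ with $\mu^1=0$ and branch input $r_0^l=\varphi_{v_l}(\mu^l)$. The orthogonality argument of Appendix G shows that $Z^l-\mu^l$ is independent of $\mu^l$ and has variance $v_l$.

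Reading out $\mu^{L+1}$ already gives $\varepsilon=1$. We may therefore assume $T\ge3kL$.

**Step 3: One layer.** Give each layer its own phase, with rounds of length $B_l$. Start the potential at $\mu^l$ and the encoded activation at $r_0^l$.

At the start of the phase of layer $l$, let $M^l=\mathbb E[Z^l\mid\mu^l,P^l]$, which is a fixed linear combination of $\mu^l$ and $P^l$. Let $\hat D_l=\mathbb E(Z^l-M^l)^2$. The graded unit computes

$$y=\varphi_{\hat D_l}(M^l)=\mathbb E[\varphi(Z^l)\mid\mu^l,P^l].$$

Conditional Jensen and the Lipschitz bound give

$$\|y-r_0^l\|_p\le\|\varphi(Z^l)-r_0^l\|_p\le C\sqrt{v_l}.$$

Choose $\theta_j$ between $\sqrt{v_l}B_l^{1-j}$ and twice this value. By (12) and induction, $\|y-r_j^l\|_p\le C\sqrt{v_l}B_l^{-j}$ for every $p$. Since $r_k^l$ is a function of $(\mu^l,P^l)$,

$$\hat D_{l+1}\le\mathbb E(\varphi(Z^l)-r_k^l)^2=\Psi(\hat D_l)+\mathbb E(y-r_k^l)^2\le\hat D_l+Cv_lB_l^{-2k}.$$

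**Step 4: Allocation of time.** Take

$$B_l=\Big\lfloor\frac T{3kL}\Big(\frac Ll\Big)^{2/3}\Big\rfloor\ge1.$$

Since $\sum_{l\le L}l^{-2/3}\le3L^{1/3}$, the total time $k\sum_lB_l$ is at most $T$. As $\hat D_1=0$ and $k\ge1$,

$$\hat D_{L+1}\le C\Big(\frac LT\Big)^{2k}\sum_{l=1}^Ll^{-2}\Big(\frac lL\Big)^{4/3}\le\frac CL\Big(\frac LT\Big)^{2k}.$$

Dividing by $v_{L+1}\asymp L^{-2}$ completes the proof. ∎

## I. Proof of Theorem 4.9

Put $g_l=\|W^l\|_{\infty\to\infty}$, and discard layers with $g_l=0$. Assign layer $l$ to group $\lfloor m\sum_{i<l}g_i/\Lambda\rfloor$. There are at most $m$ groups. In each group, the gains of all layers but the last sum to at most $b=\Lambda/m\le1$.

Use $\psi=\varphi$ and no rescaling. Put $\mathcal E_j=(b+8/B)^j$ and $\theta_j=2\mathcal E_{j-1}$. Within a group, let $M^l$ be the exact ANN trajectory started from the potential of its first layer.

We claim that $\|\varphi(M^l)-r_j^l\|_\infty\le\mathcal E_j$. For $j=0$, this is the assumption $|\varphi|\le1$.

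If the claim holds for $j-1$, then $\|M^l-P_{j-1}^l\|_\infty\le b\mathcal E_{j-1}$. Every correction thus satisfies $|e|\le(1+b)\mathcal E_{j-1}\le\theta_j$. By (12), it is transmitted with error at most $4\theta_j/B$. The new error is at most $b\mathcal E_{j-1}+8\mathcal E_{j-1}/B=\mathcal E_j$, as claimed.

The output of a group therefore differs from that of its exact blocks by at most $\mathcal E_k$ times the total gain of the group. The later exact blocks amplify this difference by at most $\prod_l(1+g_l)\le e^\Lambda$. A telescoping sum over the groups gives the bound $\Lambda e^\Lambda\mathcal E_k$. ∎

## J. Proof of Corollary 5.2

For fixed $\lambda$, the factor $\Gamma$ is bounded, and $f\to0$ uniformly in $L$ as $T\to\infty$.

**Part 1.** Let $k=\lfloor S\rfloor$. Choose a bounded interval $J$ with $\Pr(\xi\in J)>S/(k+1)$. The derivative of $\varphi$ has a positive lower bound on $J$, so Theorem 4.5 applies. Theorem 4.7 gives the upper bound when $k\ge1$, and the silent network gives it when $k=0$.

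**Part 2.** Let $k=\lfloor2S\rfloor$ and $J=(0,\infty)$. Then $S/(k+1)<1/2$, so Theorem 4.5 gives the lower bound. The silent network again covers $k=0$. For $k\ge1$ we have $k/2<S$, so it remains to show that Algorithm 1 uses at most $k/2+o(1)$ spikes per neuron.

By Appendix G, $\hat D_l\le Cf^k$ and $\|P_j^l-Z^l\|_2\to0$, uniformly in $j$, $l$ and $L$. Every threshold is at least $B^{-k}\ge f^{k/2}$.

Fix $y>0$. For $P\le-y$, the Gaussian tail bound gives

$$0\le\psi_l(P)\le\exp\big(-y^2/(2Cf^k)\big).$$

For large $T$, this is below every threshold. A neuron is therefore silent if $P_j^l\le-y$ for all $j<k$. This event has probability at least $\Pr(\xi\le-2y)-o(1)$. Letting $y\to0$ shows that each neuron is silent with probability at least $1/2-o(1)$. Otherwise it fires at most $k$ spikes. ∎
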